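# Solving nonconvex integer quadratic programs with few inequalities in time $(\log u)^{O(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(QP)$ be the problem of minimizing an arbitrary quadratic function of $n$ integer variables in $[0,u]$, under any number of linear equalities and $p$ linear inequalities. We give a deterministic exact algorithm for $(QP)$. Up to a factor polynomial in the input length, its running time is $O(\log 2u)^n$ for fixed $p$, and $O((1+p/n)\log 2nu)^{2n}$ in general. For polynomially bounded variables and $O(n)$ inequalities this is $2^{O(n\log\log n)}$, where enumeration takes $2^{O(n\log n)}$. Under the Exponential Time Hypothesis, the order $n\log\log n$ cannot be improved, even with bound constraints only. More generally, under the same hypothesis and mild growth conditions on $u$ and $p$, we determine the optimal exponent up to a constant factor whenever $p$ is fixed or $u\ge n$. The algorithm extends to mixed-integer programs, at a cost exponential in the number of continuous variables and with no convexity assumption.

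**Key words:** General integer programming, nonconvex quadratic programming, convexification, lattice algorithms, Exponential Time Hypothesis

## 1 Introduction

We study the program

$$
(MQP)\quad\begin{cases}\text{Min } f(x)=x^TQx+c^Tx\\ \text{s.t. } Ax=b,\quad Dx\le e\\ \qquad 0\le x_i\le u_i & i=1,\dots,N\\ \qquad x_i\in\mathbb Z & i=1,\dots,n\end{cases}
$$

where $1\le n\le N$, all data are integers, and $Q$ is symmetric with eigenvalues of any sign. The matrix $D$ has $p$ rows, and $A$ has any number of rows. We write $u=\max(1,u_1,\dots,u_n)$ and $q(d)=d^TQd$. The input length is $L$, logarithms are in base 2 unless indicated, and $C$ denotes an absolute constant. The pure integer case $N=n$ is called $(QP)$.

Billionnet, Elloumi and Lambert [2] solve $(MQP)$, when its continuous block is convex, through a convex reformulation with about $n\log u$ binary variables. The worst-case guarantee of such a method is that of enumeration, $2^{O(n\log u)}$. They prove that, in the relaxation, the binary expansion can be projected out, and they suggest designing a specialized algorithm on this basis. This raises a basic question: does a general integer variable really cost as much as $\log u$ binary ones?

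For a *linear* objective it does not. Dadush, Eisenbrand and Rothvoss [5] solve the equality-constrained case in time $O(\log 2u)^n$, and Reis and Rothvoss [16] solve any integer linear program in randomized time $(\log 2n)^{O(n)}$. Factors $L^{O(1)}$ are omitted in this introduction.

For an indefinite objective, Del Pia and Weismantel [8] treat $n=2$, and Lokshtanov [12] treats bounded dimension and coefficients. Ari and Hildebrand [1] recently obtained polynomial time in every fixed dimension; see also the algorithm of Wei reported in [7]. Their bound is $n^{O(n)}(m\varphi)^{O(n)}$ for $m$ inequalities and matrix entries of $\varphi$ bits. It does not depend on $u$, but it gains nothing over enumeration when $u$ is polynomial in $n$. That is the regime suggested by the instances of [2], where $u$ and $n$ are comparable. On the negative side, Herrmann [10] proves W[1]-hardness in $n$. To our knowledge, no $n^{o(n)}$ algorithm was known for $u=n$, even with bound constraints only.

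We show that, when inequalities are few, an integer variable costs about as much as $\log\log u$ binary ones. Our results are the following.

1. For fixed $p$, $(QP)$ can be solved in time $(C\log 2u)^n$ (Theorem 3). This covers both test problems of [2].
2. For any $p$, it can be solved in time $(C(1+p/n)\log 2nu)^{2n}$. The coefficients enter only the polynomial factor (Theorem 4).
3. $(MQP)$ can be solved in time $(2+p/N)^{O(N)}(\log 2nu)^{2n}$ (Theorem 5).
4. Let
$$\Phi=\min\{u+1,\ 2+\lfloor p/n\rfloor+\lfloor\log u\rfloor\}.$$
Under the Exponential Time Hypothesis (ETH), $(QP)$ requires time $\Phi^{\Omega(n)}$, provided that $u$ and $p$ are regular functions of $n$ and $p$ is polynomially bounded (Theorem 6). This matches our upper bounds, combined with enumeration, when $p$ is fixed or $u\ge n$.

As in [1], we cut the feasible set into cells, and use the fact that $q$ is nonnegative on the short integer vectors of a cell containing an optimum. Our main new ingredient is a single-exponential algorithm for such a cell. It convexifies the level sets of $q$ on the lattice, leaving $Q$ unchanged. The other new ingredients are a count of cells that is independent of the coefficients, and a reduction that stores $\Omega(\log\log u)$ Boolean variables per integer variable even when $u$ is small.

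Section 2 recalls known tools. Section 3 presents the algorithm. Section 4 analyses it for many inequalities, and Section 5 adds continuous variables. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The known tools: penalties, cells and lattice algorithms

Until Section 5, we consider $(QP)$.

**Equalities.** As in [2], we add $\alpha\|Ax-b\|_2^2$ to $f$. We take $\alpha=1+2(u^2\sum|q_{ij}|+u\sum|c_i|)$, which exceeds the variation of $f$ on the box. The equalities can then be dropped: if $(QP)$ is feasible, its optimal solutions are unchanged. We keep the names $f$, $Q$ and $q$ for the new objective.

**Cells.** There remain $2n+p$ inequalities, of which the first $2n$ are the bounds. Write the $r$th one as $\sigma_r(x)\ge1$, where $\sigma_r$ is its slack plus one, and let $a_r$ be the gradient of $\sigma_r$. An integer point satisfies this inequality as soon as $\sigma_r(x)>0$. For $t\ge 2n$, let $P_t$ be the polytope defined by the first $t$ inequalities.

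We use a geometric subdivision of the slacks, which goes back to Hayes and Larman [9] and Cook et al. [3]. Let $\lambda=109/108$ and $\eta=1/54$. A *cell* of $P_t$ is a nonempty set
$$\Gamma=\{x\in\mathbb R^n:\ \lambda^{\ell_r}\le\sigma_r(x)<\lambda^{\ell_r+1},\ r\le t\},\qquad \ell\in\mathbb Z_{\ge0}^t.$$
The cells partition $P_t$, and each $\ell_r$ is $O(L)$. With $\Gamma$ we associate the norm
$$\|d\|_\Gamma=\max_{r\le t}\ 2|a_r^Td|/\lambda^{\ell_r}.$$
In this norm, $\Gamma$ has diameter at most $2(\lambda-1)=\eta$. Moreover, if $x\in\Gamma$, $z\in\mathbb Z^n$ and $\|z-x\|_\Gamma\le1$, then
$$\tfrac12\lambda^{\ell_r}\le\sigma_r(z)\le2\lambda^{\ell_r}\quad(r\le t),\qquad\text{and hence } z\in P_t. \tag{1}$$

**Lattice algorithms.** Let $O\subset\mathbb R^n$ be a convex body symmetric about 0, given by a membership oracle and by inner and outer radii. Each of the following tasks can be done deterministically. The number of operations and oracle calls is $2^{O(n)}$ times a polynomial in the encoding length.

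- *Approximate closest vector* (Dadush and Kun [6]). Given a rational lattice and a rational point, find a lattice point whose distance to that point, in the norm with unit ball $O$, is at most twice the minimum.
- *Covering* (Dadush [4]). Find $2^{O(n)}$ translates of $\frac1{48}O$ that cover $O$.

Let $\Lambda=2\mathbb Z^n$. We call $Y\subseteq\Lambda\cap2O$ a *net* of $O$ if
$$\text{for every } d\in O\cap\Lambda \text{ there is } y\in Y \text{ with } 16(d-y)\in O. \tag{2}$$
The two algorithms give a net of size $2^{O(n)}$. For the centre of each translate, compute an approximate closest point $y$ of $\Lambda$, and keep it if $y\in2O$. If $d\in O\cap\Lambda$ lies in that translate, its distance to $y$ is at most $\frac1{48}+\frac2{48}=\frac1{16}$. So $y$ is kept and (2) holds.

## 3 Dealing with a nonconvex objective function

In Sections 3.1 and 3.2, $K$ is a full-dimensional rational polytope, symmetric about 0 and given by inequalities. The norm with unit ball $K$ is written $\|\cdot\|$.

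### 3.1 A convexification scheme for level sets

Suppose that
$$q(d)\ge0\qquad\text{for all } d\in K\cap\mathbb Z^n. \tag{3}$$
This does not make $Q$ positive semidefinite. We show that the lattice level sets
$$H(M)=\{d\in\Lambda:\ \|d\|\le\tfrac1{18},\ q(d)\le M\},\qquad M>0,$$
can nevertheless be described, up to a constant factor in $M$, by explicit convex sets.

A full-dimensional polytope $O\subseteq\frac1{18}K$, symmetric about 0, is a *model at level $M$* if
$$H(M/32)\subseteq O\cap\Lambda\subseteq H(M).$$
From $O$, $M$ and a net $Y$ of $O$, we build
$$Y'=\{y\in Y: q(y)\le4M\},\qquad O'=\{d\in O:\ |y^TQd|\le M/4\ \text{ for all } y\in Y'\}. \tag{4}$$

**Theorem 1.** *Assume (3). If $O$ is a model at level $M$, then $O'$ is a model at level $M/2$.*

*Proof.*

1. We first prove that $Y'$ is still a net. Let $d\in O\cap\Lambda$, take $y$ as in (2), and set $w=d-y$. Both $d$ and $w$ lie in $O\cap\Lambda\subseteq H(M)$. Since $\|d+w\|\le1$, (3) gives
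$$q(y)=2q(d)+2q(w)-q(d+w)\le4M.$$

2. We prove that $O'\cap\Lambda\subseteq H(M/2)$. Let $v\in O'\cap\Lambda$, and let $\mu$ be the maximum of $|v^TQd|$ over the finite set $O\cap\Lambda$. Write a maximizer as $y+w$, with $y\in Y'$ and $16w\in O\cap\Lambda$. Then $\mu\le M/4+\mu/16$. As $v$ itself belongs to $O\cap\Lambda$, we get $q(v)\le\mu\le4M/15\le M/2$.

3. We prove that $H(M/64)\subseteq O'$. Let $v\in H(M/64)$, so that $v\in O$, and let $y\in Y'$. We have $\|y\pm16v\|\le\frac2{18}+\frac{16}{18}=1$. Applying (3) to both vectors gives
$$32\,|y^TQv|\le q(y)+256\,q(v)\le8M.$$
Hence $v\in O'$. □

### 3.2 Computing a minimizer in a cell

Let $x^0$ be a rational point. We call $x^*\in\mathbb Z^n$ a *central minimizer* if
$$\|x^*-x^0\|\le\eta\qquad\text{and}\qquad f(x^*+d)\ge f(x^*)\ \text{ for all } d\in K\cap\mathbb Z^n.$$
If one exists then (3) holds, because $2q(d)=f(x^*+d)+f(x^*-d)-2f(x^*)$.

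Even displacements satisfy more. For $d\in K\cap\Lambda$, comparing $x^*$ with the integer points $x^*\pm d/2$ gives $|\nabla f(x^*)^Td|\le q(d)/2$. Therefore
$$\tfrac12q(d)\le f(x^*+d)-f(x^*)\le\tfrac32q(d)\qquad(d\in K\cap\Lambda). \tag{5}$$
Thus, within the parity class of $x^*$, a small value of $f$ forces a small value of $q(x-x^*)$. We will try all parity classes. Guessing residues of the solution is also a step in [5].

**Theorem 2.** *Given $K$, $x^0$ and $f$, one can compute at most $2^n$ integer points $z$ with $\|z-x^0\|\le2\eta$ such that, for every central minimizer $x^*$, one of them satisfies $f(z)=f(x^*)$. The time is $2^{O(n)}$ times a polynomial in the encoding length.*

*Proof.*

1. *The models.* Choose $M_0=2^J\ge32\max_K|q|$, with $J\ge0$ an integer of polynomial magnitude, and put $M_j=M_0/2^j$. Let $O_0=\frac1{18}K$. For $j<J$, compute a net $Y_j$ of $O_j$, and define $O_{j+1}$ by (4) with $M=M_j$. The polytope $O_0$ is a model at level $M_0$. If a central minimizer exists, Theorem 1 shows that each $O_j$ is a model at level $M_j$.

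2. *The iterates.* Call $z$ *admissible* if $\|z-x^0\|\le2\eta$. In each of the $2^n$ classes of $\mathbb Z^n$ modulo $\Lambda$, compute an approximate closest point $z_0$ to $x^0$ in the norm $\|\cdot\|$. Discard the class if $z_0$ is not admissible. Otherwise, let $z_{j+1}$ minimize $f$ over the admissible points of $\{z_j\}\cup(z_j+Y_j)$, and output $z_J$.

3. *Correctness.* The class of a central minimizer $x^*$ is not discarded. In this class, $x^*-z_j\in\Lambda$ and $\|x^*-z_j\|\le3\eta=\frac1{18}$ for all $j$. We prove by induction that
$$q(x^*-z_j)\le M_j/32.$$
This holds for $j=0$ by the choice of $M_0$. If it holds for $j$, then $x^*-z_j\in O_j$. By (2), there is $y\in Y_j$ such that $w=x^*-z_j-y$ satisfies $16w\in O_j\cap\Lambda$. Hence $q(w)\le M_j/256$ and $\|w\|\le\eta$. So $z_j+y=x^*-w$ is admissible, and (5) gives
$$\tfrac12q(x^*-z_{j+1})\le f(z_{j+1})-f(x^*)\le f(x^*-w)-f(x^*)\le\tfrac32\cdot\frac{M_j}{256}.$$
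It follows that $q(x^*-z_{j+1})\le3M_j/256\le M_{j+1}/32$. At the end, $q(x^*-z_J)$ is an integer in $[0,1/32]$, so it is zero. By (5), $f(z_J)=f(x^*)$.

4. *Running time.* Each round adds $2^{O(n)}$ inequalities. They have polynomial encoding length, because each $y$ is an integer point of $K$ and $1\le M_j\le M_0$. So $O_j$ contains a ball about 0 whose radius has polynomial encoding length, and membership in $O_j$ can be tested within the stated time. These bounds hold whether or not a central minimizer exists. The algorithms of Section 2 now give the result. □

### 3.3 The solution algorithm

---

**Algorithm 1** Exact solution of $(QP)$

**step 1:** Move the equalities into the objective function. List the cells of the box $P_{2n}$.

**step 2:** For $t=2n,\dots,2n+p$, treat each listed cell $\Gamma$ of $P_t$ as follows. Find $x^0\in\Gamma$ by linear programming, and an approximate closest point $z\in\mathbb Z^n$ to $x^0$ for $\|\cdot\|_\Gamma$. *Keep* $\Gamma$ if $\|z-x^0\|_\Gamma\le1$. If $\Gamma$ is kept and $t<2n+p$, list the $O(L)$ cells of $P_{t+1}$ that it contains.

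**step 3:** Apply Theorem 2 to each kept cell of $P_{2n+p}$, with its norm and its point $x^0$.

**step 4:** Return the best point produced in step 3. If there is none, or if it violates $Ax=b$, report infeasibility.

---

A cell that contains an integer point passes the test of step 2, since its diameter is at most $\eta$. Hence the cell of $P_{2n+p}$ containing an optimum $x^*$ of the penalized problem reaches step 3. By (1), $x^*$ is a central minimizer for that cell. Also by (1), every point produced in step 3 lies in $P_{2n+p}$. The algorithm is therefore correct.

The cells of the box are products of intervals, with $O(\log 2u)$ choices for each coordinate. If at most $\mathcal N$ cells are kept for each $t$, the running time is
$$\big((C\log 2u)^n+\mathcal N\big)\,2^{O(n)}L^{O(1)}. \tag{6}$$
Each further inequality multiplies the number of cells by $O(L)$. We have proved:

**Theorem 3.** *Algorithm 1 solves $(QP)$ in time $(C\log 2u)^nL^{O(p+1)}$.*

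## 4 Dealing with many inequality constraints

A single slack can take many orders of magnitude when the coefficients are large. We now show that integer points of a box realize few *combinations* of orders of magnitude. Put
$$\omega=\lceil\log 2nu\rceil,\qquad R=16n\omega.$$
Since $\log(2Ru)\le\omega+4+\log\omega\le5\omega$, we have
$$(R+1)(Ru+1)^n\le(2Ru)^{2n}<2^R. \tag{7}$$
The next lemma is in the spirit of Goemans' bound on geometrically decreasing sequences of subset sums (see [15]), but it concerns $n$ functions at once.

**Lemma 1.** *Let $\tau_1,\dots,\tau_n$ be affine functions that are at least 1 on a set $X\subseteq\{0,\dots,u\}^n$. The number of patterns $(\lfloor\log_R\tau_r(z)\rfloor)_{r\le n}$, $z\in X$, is at most $\binom{2R+2n}{n}=O(\omega)^n$.*

*Proof.* For a pattern $\kappa$, let $i_r$ be the number of values $\kappa'>\kappa_r$ such that some pattern begins with $(\kappa_1,\dots,\kappa_{r-1},\kappa')$. The vector $(i_1,\dots,i_n)$ determines $\kappa$, one coordinate after another. It suffices to prove $\sum_r i_r\le2R+n$.

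For each $r$, sort these $i_r$ values increasingly and select the second, the fourth, and so on. The selected values exceed $\kappa_r$ by at least 2 and differ from each other by at least 2. For each selected pair $(r,\kappa')$, choose a point of $X$ whose pattern begins with $(\kappa_1,\dots,\kappa_{r-1},\kappa')$. Order these points by increasing $r$, then by decreasing $\kappa'$. If $z$ was chosen for $(r,\kappa')$, every later point $z'$ satisfies
$$0<\tau_r(z')<R^{\kappa'-1}\le\tau_r(z)/R. \tag{8}$$

Suppose that there are at least $R$ points, and take the first $R$. The $2^R$ subset sums of the vectors $(1,z)$ are distinct. Indeed, given two different subsets, let $z$ be the first point of their symmetric difference and $r$ its index. Regard $\tau_r$ as a linear function of $(1,z)$. By (8), the other points of the symmetric difference cannot cancel $\tau_r(z)$.

All these sums lie in $\{0,\dots,R\}\times\{0,\dots,Ru\}^n$, which contradicts (7). Hence $\sum_r\lfloor i_r/2\rfloor<R$, and the claim follows. □

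**Theorem 4.** *Algorithm 1 keeps at most $O(t\omega/n)^{2n}$ cells of $P_t$. It therefore solves $(QP)$ in time*
$$\big(C(1+p/n)\log 2nu\big)^{2n}L^{O(1)}.$$

*Proof.*

1. We attach a label to each kept cell $\Gamma$. Step 2 provides an integer point $z\in P_t$ satisfying (1). Choose a set $B$ of $n$ indices that maximizes $|\det(a_i/\sigma_i(z))_{i\in B}|$. The maximum is positive because the bounds are among the constraints. By Cramer's rule, for every $r\le t$,
$$\frac{a_r}{\sigma_r(z)}=\sum_{i\in B}\theta_{ri}\frac{a_i}{\sigma_i(z)}\qquad\text{with } |\theta_{ri}|\le1. \tag{9}$$
The label of $\Gamma$ is $(B,\kappa)$, where $\kappa_i=\lfloor\log_R\sigma_i(z)\rfloor$ for $i\in B$. By Lemma 1, there are at most $\binom tnO(\omega)^n=O(t\omega/n)^n$ labels.

2. We show that the label nearly determines each $\ell_r$. The parallelepiped
$$\Pi=\{x:\ 0\le\sigma_i(x)\le3R^{\kappa_i+1},\ i\in B\}$$
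depends only on the label. It contains $z$. It also contains $\Gamma$, since (1) gives $\sigma_i(x)<2\lambda\sigma_i(z)$ on $\Gamma$. For $x\in\Pi$ and $i\in B$ we have $|a_i^T(x-z)|\le3R\,\sigma_i(z)$. So (9) yields $\sigma_r(x)\le(1+3nR)\sigma_r(z)$. Using (1) again,
$$\lambda^{\ell_r}\le\max_\Pi\sigma_r\le8nR\,\lambda^{\ell_r}.$$
Thus $\ell_r$ lies in a set $J_r$ of $O(\log nR)=O(\omega)$ integers that depends only on the label.

3. Fix a label and choose one point in each cell carrying it. Any two of these points disagree on one of the tests $\sigma_r(x)\ge\lambda^j$, with $r\le t$ and $j\in J_r$. After lowering the thresholds slightly, the points lie in distinct open regions of an arrangement of $h=O(t\omega)$ hyperplanes. There are at most $\sum_{i\le n}\binom hi=O(t\omega/n)^n$ such regions.

Multiplying the bounds of parts 1 and 3 proves the first claim. The second follows from (6) and $t\le2n+p$. □

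*Remark 1.* If a cell of $P_{2n+p}$ contains two distinct feasible integer points $x$ and $x'$, then $2x-x'$ is feasible by (1). So $x$ is not a vertex of the integer hull. The integer hull of $(QP)$ therefore has at most $(C(1+p/n)\log 2nu)^{2n}$ vertices. Unlike the bound of [3], this does not involve the size of the coefficients.

## 5 Dealing with nonconvex continuous variables

We eliminate the continuous variables by the active-set argument of Vavasis [17]. This creates inequalities with large coefficients, which Theorem 4 allows.

**Theorem 5.** *$(MQP)$ can be solved in time $(2+p/N)^{O(N)}(\log 2nu)^{2n}L^{O(1)}$.*

*Proof.* By Theorem 4 we may assume $k=N-n\ge1$. Write $x=(v,w)$ with $w\in\mathbb R^k$, and let $Q_w$ be the continuous block of $Q$. Fix a maximal set of equalities whose $w$-parts are linearly independent.

Suppose that the problem is feasible, and fix the integer part $v^*$ of an optimum. Among its optimal completions, choose $w^*$ with as many tight inequalities as possible. Extend the fixed equalities by tight inequalities to a system $Gw=g(v)$, whose rows form a basis of the span of the $w$-parts of all tight constraints.

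Small moves of $w^*$ in both directions along any $d\in\ker G$ are feasible. Hence $\nabla_wf(v^*,w^*)$ is orthogonal to $\ker G$, and $d^TQ_wd\ge0$ on $\ker G$. If $d^TQ_wd=0$ for some nonzero $d\in\ker G$, then $f$ is constant along $d$. As $w$ is bounded, we could move until one more inequality is tight, a contradiction. So $Q_w$ is positive definite on $\ker G$, and the linear system
$$\nabla_wf(v,w)=G^T\mu,\qquad Gw=g(v) \tag{10}$$
in $(w,\mu)$ is nonsingular. It defines an affine map $w(v)$ of polynomial encoding length, with $w(v^*)=w^*$.

We therefore enumerate all sets of at most $k$ inequalities among the $p$ rows of $D$ and the $2k$ bounds on $w$. Whenever (10) is nonsingular, we substitute $w(v)$ into $(MQP)$, clear denominators, and apply Theorem 4 with $p+2k$ inequalities. Every solution obtained is feasible for $(MQP)$, and one is optimal.

There are at most $2^{O(k)}(1+p/k)^k$ sets. Since $(1+a/j)^j$ is nondecreasing in $j$ for $a\ge0$, both this number and $(1+(p+2k)/n)^n$ are $(2+p/N)^{O(N)}$. □

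## 6 Conditional lower bounds

By the sparsification lemma [11], ETH gives a constant $\gamma>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{\gamma m})$. In this section, objective functions may have a constant term.

### 6.1 Storing a table in six variables

We first represent an arbitrary finite set by a program with a constant number of variables. Nguyen and Pak [14] use continued fractions for a related purpose in Presburger arithmetic. We use a Pell equation, so that all elements of the set have exactly the same cost.

**Lemma 2.** *Let $S=\{s_1,\dots,s_T\}\subseteq\{0,\dots,M-1\}$ be nonempty. In time polynomial in $T$ and $\log M$, one can build a quadratic program with six bounded integer variables, one of them called $z$, and two equalities, such that:*

- *its objective function is nonnegative on the feasible set;*
- *the values of $z$ at the feasible points of cost zero form exactly the set $S$;*
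- *all its data have absolute value $(2M+2)^{O(T)}$.*

*Proof.* Let $a=2M+2$ and $F(x,y)=x^2-axy+y^2$. Define $U_0=0$, $U_1=1$ and $U_{j+1}=aU_j-U_{j-1}$. For $j\ge1$ we have $F(U_j,U_{j-1})=1$ and $2MU_j\le U_{j+1}\le aU_j$. Put $W=U_T$ and $V=U_{T-1}$.

1. Consider the integer points with $1\le x\le W$ and $0\le Wy\le Vx$. As $F(1,\cdot)$ decreases on $[0,1]$, they satisfy $F(x,y)\ge x^2F(1,V/W)>0$. Hence $F\ge1$ on them.

   Equality holds exactly at the points $(U_j,U_{j-1})$, $1\le j\le T$. These lie in the region, because $F(1,U_{j-1}/U_j)=U_j^{-2}\ge W^{-2}$. Conversely, let $F(x,y)=1$ with $0\le y<x$. If $y=0$ then $x=1$. Otherwise $x'=ay-x=(y^2-1)/x$ satisfies $0\le x'<y$ and $F(y,x')=1$. By descent, $(x,y)=(U_j,U_{j-1})$ for some $j$, and $x\le W$ forces $j\le T$.

2. We choose integers $g_1=0,g_2,\dots,g_T$ such that the intervals
$$I_j=\Big[\frac{Mg_j+s_j}{MU_j},\ \frac{Mg_j+s_j+1}{MU_j}\Big)$$
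are nested. This is possible because $I_j$ has length at least $2/U_{j+1}$. It thus contains some interval $[g/U_{j+1},(g+1)/U_{j+1})$, and we take $g_{j+1}=g$. Since $I_1\subseteq[0,1)$, we have $0\le g_j<W$.

   Let $\beta=Mg_T+s_T$. Then $\beta/(MW)$ lies in every $I_j$, that is, $\lfloor\beta U_j/W\rfloor=Mg_j+s_j$.

3. The required program is
$$\begin{cases}\text{Min } F(x,y)-1\\ \text{s.t. } Wy+\sigma=Vx,\qquad W(Mg+z)+\rho=\beta x\\ \qquad 1\le x\le W,\quad 0\le y,g\le W,\quad 0\le\sigma\le W^2\\ \qquad 0\le z\le M-1,\quad 0\le\rho\le W-1.\end{cases}$$
For $x=U_j$, the second equality forces $z=s_j$. A shift of $x$ makes all lower bounds zero. □

*Example.* For $M=5$, $s_1=3$ and $s_2=1$, we get $a=W=12$ and may take $\beta=41$. The points of cost zero have $x=1$ or $x=12$. They give $\lfloor41x/12\rfloor=3$ or $41$, hence $z=3$ or $1$.

### 6.2 Encoding a formula

We put the Boolean variables into groups, as is usual for superexponential lower bounds [13]. A group of size $s$ may interact with about $s$ other groups, yet we can afford only a constant number of integer variables for it. The Chinese remainder theorem resolves this.

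**Lemma 3.** *There is an integer $c_0\ge5$ with the following property. From a 3-SAT formula with $m$ clauses and an integer $1\le s\le m$, one can build each of the following instances of $(QP)$ in time $(m2^s)^{O(1)}$. None has equalities, and each has optimal value zero exactly when the formula is satisfiable.*

*(a) An instance with $5m$ variables, $u=1$ and $p=0$.*

*(b) An instance with at most $c_0m/s$ variables, $\log u\le2^{c_0s}$ and $p=0$. Its coefficients are bounded by a polynomial in $m$ and $2^{2^{c_0s}}$.*

*(c) An instance with at most $c_0m/s$ variables, $u\le4^s$ and $p\le4m8^s$.*

*Proof.*

(a) Repeat literals so that each clause has three. Create one 0-1 variable for each occurrence of a Boolean variable, and equate consecutive copies. For each clause, require the sum of its literals to equal 1 plus two new 0-1 variables. We obtain affine equations $E(\xi)=0$ in $\xi\in\{0,1\}^{5m}$, solvable exactly when the formula is satisfiable. Minimize the sum of the $E(\xi)^2$.

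(b) In this system, each equation has at most five variables, each variable occurs in at most three equations, and $|E(\xi)|\le3$ for all $\xi$. So an equation holds as soon as it holds modulo a prime at least 5.

Split the variables into $k=\lceil5m/s\rceil$ groups of size at most $s$. An equation shares a group with fewer than $15s$ others. We can thus colour the equations greedily with $h=15s$ colours, so that each group meets at most one equation of each colour. A colour $l$ then has at most $k$ equations. Call them $E_{l1},\dots,E_{lk}$, padding with $0=0$. Let $\pi_1,\dots,\pi_h$ be the first $h$ primes from 5 on. Their product $M$ is $2^{O(s^2)}$.

Define integers in $[0,M)$ by their residues modulo each $\pi_l$:

- For an assignment $\xi^i$ of group $i$, $z_i(\xi^i)$ is congruent to the contribution of that group to the linear part of the equation of colour $l$ that it meets. It is congruent to 0 if there is no such equation.
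- $\varepsilon_{ij}$ is congruent to 1 if $E_{lj}$ meets group $i$, and to 0 otherwise.
- $t_j$ is congruent to $-E_{lj}(0)$.

By construction,
$$\sum_i\varepsilon_{ij}z_i(\xi^i)-t_j\equiv E_{lj}(\xi)\pmod{\pi_l}\qquad\text{for all } l,j.$$
Let $S_i$ be the set of values of $z_i(\cdot)$, so that $|S_i|\le2^s$. The formula is satisfiable exactly when there are $z_i\in S_i$ and integers $w_j$ with
$$\sum_i\varepsilon_{ij}z_i=t_j+Mw_j\qquad(j=1,\dots,k). \tag{11}$$
For each $j$, at most $5h$ of the $\varepsilon_{ij}$ are nonzero. We may therefore impose $0\le w_j\le5hM$.

Take the program of Lemma 2 for each $S_i$, add the objective functions, and impose (11). There are $7k\le42m/s$ variables, and the logarithm of each bound is $O(2^ss^2)$. Finally, move all equalities into the objective function, with a weight exceeding its largest absolute value on the box. Every point violating an equality then has positive cost. The coefficients are polynomial in $m$ and in the data of Lemma 2, so (b) holds for a large enough $c_0$.

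(c) Here we use a separable concave objective function, the class for which [10] proves hardness. Split the at most $3m$ variables of the formula into at most $\lceil3m/s\rceil$ groups of size at most $s$. Encode group $i$ by the bits of an integer $z_i\in[0,2^s-1]$. Add an integer $y_i\in[0,4^s]$ and the inequalities
$$y_i\ge2az_i-a^2\qquad(a=0,\dots,2^s-1),$$
which say that $y_i\ge z_i^2$. Minimize $\sum_i(y_i-z_i^2)$.

For each clause, and each joint assignment $(a_i)$ of the at most three groups it meets that falsifies it, impose
$$\sum_i(y_i-2a_iz_i+a_i^2)\ge1,$$
the sum being over those groups. At cost zero the left side equals $\sum_i(z_i-a_i)^2$, so exactly that assignment is excluded. There are at most $3m2^s+m8^s\le4m8^s$ inequalities. □

### 6.3 The optimal exponent

We call integer functions $u(n)\ge1$ and $p(n)\ge0$ *regular* if they are computable in time polynomial in $n$, if $p(n)\le n^{O(1)}$, and if the function $\Phi(n)$ defined in Section 1 satisfies $\Phi(n+1)\le\Phi(n)^2$ for large $n$.

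**Theorem 6.** *Assume ETH. There is $\delta>0$ such that, for any regular $u(n)$ and $p(n)$, no algorithm solves in time $\Phi(n)^{\delta n}L^{O(1)}$ all instances of $(QP)$ with $n$ variables, bounds at most $u(n)$, at most $p(n)$ inequalities and no equalities.*

*Proof.* Let $c_1=c_0+2$. Given a formula with a large number $m$ of clauses, let $n$ be the least integer with $n\log\Phi(n)\ge2c_0c_1m$. As $\Phi\ge2$, we have $n=O(m)$. Minimality and regularity give
$$n\log\Phi(n)\le4(n-1)\log\Phi(n-1)<8c_0c_1m.$$
Put $s=\lfloor\log\Phi(n)/c_1\rfloor$. Regularity implies $\Phi(n)\le n^{O(1)}$. So $s=O(\log m)$, and the constructions of Lemma 3 take polynomial time.

If $s=0$, then $n\ge5m$ and we use instance (a). Otherwise $n\ge c_0m/s$ and $\Phi(n)\ge4\cdot2^{c_0s}$. It follows that $u(n)\ge4^s$, and that one of $\log u(n)$ and $p(n)/n$ is at least $2^{c_0s}$. In the first case we use instance (b). In the second, $p(n)\ge5m\,32^s/s\ge4m8^s$ and we use instance (c).

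Pad the instance to $n$ variables. The supposed algorithm decides the formula in time $2^{8c_0c_1\delta m}m^{O(1)}$. This contradicts ETH for $\delta=\gamma/(16c_0c_1)$. □

**Corollary 1.** *Assume ETH, and let $u(n)$ and $p(n)$ be regular, with $p(n)$ bounded or $u(n)\ge n$. The optimal running time for $(QP)$ is then $\Phi(n)^{\Theta(n)}L^{O(1)}$. In particular, it is $2^{\Theta(n\log\log n)}L^{O(1)}$ for $u=n$, both with no inequalities and with $O(n)$ inequalities.*

*Proof.* The lower bound is Theorem 6. For bounded $p$, the upper bound is Theorem 3. For $u\ge n$ we have $\log 2nu\le1+2\log u$, and we take the better of Theorem 4 and the enumeration of $(u+1)^n$ points. □

For $u=n$ and $p=0$, the hard instances of Lemma 3(b) have all their data bounded by a polynomial in $n$. The lower bound is therefore not caused by large numbers.

## 7 Conclusion and future research

With equalities and a fixed number of inequalities, a general integer variable of range $u$ contributes $O(\log\log u)$ to the exponent of the running time, for any quadratic objective function. Under ETH it contributes no less. When $u\ge n$, the same holds with $O(n)$ inequalities, and the cost of binary expansion becomes necessary only when there are $u^{\Omega(1)}$ inequalities per variable.

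These are worst-case results. The constant $C$ is large and the algorithm uses exponential space, so we make no claim about its practical performance against MIQCR [2].

We leave two questions open. The first is whether $\log 2nu$ can be replaced by $\log 2u$ in Theorem 4, which would remove the condition "$p(n)$ bounded or $u(n)\ge n$" from Corollary 1. The second is whether a few inequalities of type (4) can usefully strengthen a convex reformulation within branch and bound.
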